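# A short proof of the Bennequin–Vigneaux characterization of generalized entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bennequin and Vigneaux showed that, for every $\alpha>0$, the measurable solutions of a non-symmetric form of the fundamental equation of information are the multiples of the binary entropy of degree $\alpha$. We give a short, self-contained proof that treats $\alpha=1$ and $\alpha\neq1$ together. A measurable solution is bounded, and a bounded solution is symmetric. If it also vanishes at $1/2$, an identity for two tosses of a coin shows that its supremum norm is at most a fixed fraction of itself.

*Keywords:* Shannon entropy, Tsallis entropy, functional equation, cocycle equation.

## 1. Motivation and results

Fix a real number $\alpha>0$. By a *solution* we mean a function $u:[0,1]\to\mathbb R$ such that

$$u(1-x)+(1-x)^\alpha u\Big(\frac{y}{1-x}\Big)=u(y)+(1-y)^\alpha u\Big(\frac{1-x-y}{1-y}\Big)\tag{1.1}$$

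whenever $x,y\in[0,1)$ and $x+y\le1$.

The equation comes from the chain rule for entropy. Think of $u(p)$ as the information gained from a binary question whose first answer has probability $p$. An experiment with probabilities $(y,\,1-x-y,\,x)$ is settled by two such questions, and one may begin by separating off either the last outcome or the first. The chain rule of degree $\alpha$ weights the second question by the $\alpha$-th power of the probability that it is needed. Equation (1.1) says that both procedures give the same total. Invariance under relabelling of the outcomes is not assumed.

Our aim is to reprove the following result.

**Theorem 1.1** (Bennequin–Vigneaux [2]). *Let $\alpha>0$. Every Lebesgue measurable solution of (1.1) equals $\lambda s_\alpha$ for some $\lambda\in\mathbb R$, where*

$$s_1(x)=-x\log_2x-(1-x)\log_2(1-x),\qquad s_\alpha(x)=\frac{x^\alpha+(1-x)^\alpha-1}{1-\alpha}\quad(\alpha\ne1).$$

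Here $0\log_20=0$. The proof consists of three statements, each valid for all $\alpha>0$.

**Theorem 1.2** (Boundedness). *Every measurable solution is bounded on $[0,1]$.*

**Theorem 1.3** (Symmetry). *Every bounded solution satisfies $u(x)=u(1-x)$ on $[0,1]$.*

**Theorem 1.4** (Vanishing). *A bounded symmetric solution with $u(1/2)=0$ is identically zero.*

*Proof of Theorem 1.1.* The equation is linear, $s_\alpha$ is a solution (Section 2), and $s_\alpha(1/2)\ne0$. For $\lambda=u(1/2)/s_\alpha(1/2)$, the function $u-\lambda s_\alpha$ is therefore a measurable solution that vanishes at $1/2$. By the three theorems it is zero. ∎

The proof in [2] passes from local boundedness to smoothness by integration. It obtains symmetry at rational points by extending $u(x)-u(1-x)$ periodically and studying an action of the modular group. This reduces (1.1) to the fundamental equation of information, whose solutions are then taken from the literature.

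That literature treats two cases separately. For $\alpha\neq1$, Daróczy [3] solved the fundamental equation algebraically. Leinster [11, Theorem 3.1] has a very short argument for symmetric entropies of degree $\alpha\ne 1$, which exchanges the factors of a product distribution. It gives no information at $\alpha=1$.

For $\alpha=1$, Tverberg [13] assumed integrability and used differentiation, and Lee [10] weakened the assumption to measurability. Kannappan and Ng [9] found the measurable solutions of (1.1) itself in this case. Diderrich [4, 5] characterized $s_1$ among symmetric solutions by boundedness conditions. Maksa gave a shorter proof for bounded solutions, using the general solution of the fundamental equation and the stability of Cauchy's equation; see [6, §2.1]. Equations of degree $\alpha$ with four unknown functions, which include (1.1), are studied in [8, 12].

The proof below uses none of these results. It needs no continuity of $u$, no integration or differentiation, no approximation by rationals and no group theory. Several of its ingredients are classical:

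- The passage to the cocycle equation in Section 2 is standard [1, 6, 7].
- The measure argument that opens Section 3 is a form of the one in [10] and [9, Lemma 3].
- Section 4 reproves the familiar fact that the antisymmetric part of a cocycle on a commutative semigroup is additive in each variable.

The main saving comes from Section 5, whose argument I have not seen elsewhere. Like Leinster's, it starts from a product distribution. It then merges the two equally likely outcomes of a repeated coin toss and estimates the supremum norm, which works at $\alpha=1$ as well.

## 2. The cocycle equation

To a function $u:[0,1]\to\mathbb R$ associate

$$F(a,b)=(a+b)^\alpha\,u\Big(\frac a{a+b}\Big),\qquad a,b>0.$$

Then $F(ta,tb)=t^\alpha F(a,b)$ for $t>0$, and $F(p,1-p)=u(p)$ for $0<p<1$.

**Lemma 2.1.** *The function $u$ is a solution if and only if $u(0)=u(1)=0$ and*

$$F(a+b,c)+F(a,b)=F(a,b+c)+F(b,c)\qquad\text{for all }a,b,c>0.\tag{2.1}$$

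*Proof.* At $(x,y)=(0,\frac12)$ and $(\frac12,0)$, equation (1.1) reads $u(1)=2^{-\alpha}u(1)$ and $2^{-\alpha}u(0)=u(0)$, so $u(0)=u(1)=0$. Conversely, these two values make (1.1) trivially true when $x=0$, $y=0$ or $x+y=1$. The remaining pairs are $(x,y)=(c/\sigma,a/\sigma)$ with $a,b,c>0$ and $\sigma=a+b+c$. For these, (1.1) multiplied by $\sigma^\alpha$ is (2.1), term by term. ∎

For a solution $u$, we write $H(a,b,c)$ for the common value of the two sides of (2.1).

The lemma has two immediate consequences. First, $s_\alpha$ is a solution. Indeed, it vanishes at $0$ and $1$, and its associated function is $\varphi(a)+\varphi(b)-\varphi(a+b)$, where $\varphi(t)=t^\alpha/(1-\alpha)$, or $\varphi(t)=-t\log_2t$ if $\alpha=1$. Both sides of (2.1) then equal $\varphi(a)+\varphi(b)+\varphi(c)-\varphi(a+b+c)$.

Second, if $u$ is a solution, so is $x\mapsto u(1-x)$. Its associated function is $F(b,a)$, and the identity required of this function is (2.1) at $(c,b,a)$.

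## 3. Boundedness: proof of Theorem 1.2

The function $g(x)=F(x,1)$ is measurable on $(0,\infty)$, and $F(a,b)=b^\alpha g(a/b)$. Equation (2.1) at $(t,x,1)$ becomes

$$g(x)=g(t+x)+x^\alpha g\Big(\frac tx\Big)-(x+1)^\alpha g\Big(\frac t{x+1}\Big),\qquad t,x>0.\tag{3.1}$$

Choose $N$ so large that $B=\{s\in(0,3):|g(s)|>N\}$ has measure $|B|<1/6$. Let $x\in[\frac12,2]$. The measures of $B-x$, $xB$ and $(x+1)B$ add up to $(2x+2)|B|<1$, so some $t\in(0,1)$ lies in none of these sets. For this $t$, the three arguments of $g$ on the right of (3.1) belong to $(0,3)\setminus B$. Hence

$$|g|\le C:=(1+2^\alpha+3^\alpha)N\quad\text{on }[\tfrac12,2].$$

Next, (3.1) with $x=1$ and $t=2y$ gives

$$2^\alpha g(y)=g(2y)+g(2y+1)-g(1).$$

Thus $|g(y)|\le2^{-\alpha}\big(|g(2y)|+2C\big)$ for $0<y\le\frac12$. Since $\alpha>0$, there is a $K\ge C$ with $2^{-\alpha}(K+2C)\le K$. By induction on $n\ge1$, we have $|g|\le K$ on $[2^{-n},2]$, and therefore on $(0,2]$.

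It follows that $u(p)=(1-p)^\alpha g\big(p/(1-p)\big)$ is bounded on $(0,\frac12]$. The same argument applies to the measurable solution $p\mapsto u(1-p)$, so $u$ is bounded on $[0,1]$. ∎

## 4. Symmetry: proof of Theorem 1.3

Put $d(x)=F(x,1)-F(1,x)$ for $x>0$. The two expressions for $H$ give

$$\begin{aligned}
H(a,b,1)-H(a,1,b)&=d(b),\\
H(a,1,b)-H(1,a,b)&=d(a),\\
H(a,b,1)-H(1,a,b)&=d(a+b).
\end{aligned}$$

The first line uses the right side of (2.1) twice, the second uses the left side twice, and the third uses the left side and then the right.

Hence $d(a+b)=d(a)+d(b)$. As $d(1)=0$, the function $d$ has period $1$. It is bounded on $(0,1]$ because $u$ is bounded, so it is bounded on $(0,\infty)$. Letting $n\to\infty$ in $d(x)=d(nx)/n$ gives $d=0$. By homogeneity, $F(a,b)-F(b,a)=b^\alpha d(a/b)=0$. Together with $u(0)=u(1)$, this proves the theorem. ∎

## 5. Vanishing: proof of Theorem 1.4

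By hypothesis, $F(a,b)=F(b,a)$, $F(a,a)=0$, and $M=\sup|u|$ is finite.

Let $\frac12\le p<1$ and $q=1-p$. We evaluate $H$ at $(p^2,2pq,q^2)$, the law of the number of tails in two tosses of a coin. Note that $p^2+pq=p$ and $pq+q^2=q$. Applying (2.1) first at $(p^2,pq,pq)$, where $F(pq,pq)=0$, and then at $(p,pq,q^2)$, we find

$$\begin{aligned}
H(p^2,2pq,q^2)&=F(p+pq,q^2)+F(p^2,2pq)\\
&=F(p+pq,q^2)+F(p,pq)+F(p^2,pq)\\
&=F(p,q)+F(pq,q^2)+F(p^2,pq)\\
&=(1+q^\alpha+p^\alpha)\,u(p).
\end{aligned}\tag{5.1}$$

On the other hand, if $a+b+c=1$, the left side of (2.1) gives

$$|H(a,b,c)|\le\big(1+(a+b)^\alpha\big)M.$$

Since $F$ is symmetric, the left side of (2.1) is symmetric in $a,b$ and the right side in $b,c$. So $H$ is invariant under all permutations, and $a+b$ may be replaced in this bound by the sum of any two arguments. For the triple in (5.1), two of these sums are $p^2+q^2\le p$ and $2pq+q^2\le2q$. Therefore

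$$|u(p)|\le\theta(p)\,M,\qquad\text{where}\quad\theta(p)=\frac{1+\min(p,2q)^\alpha}{1+p^\alpha+q^\alpha}.$$

This formula defines a continuous function $\theta$ on the closed interval $[\frac12,1]$. We have $\theta(p)<1$ when $q>0$, and $\theta(1)=\frac12$. Its maximum $\theta_0$ is thus less than $1$.

By symmetry and $u(1)=0$, the supremum of $|u|$ over $[\frac12,1)$ is $M$. Hence $M\le\theta_0M$, and $M=0$. ∎

## References

[1] J. Aczél and Z. Daróczy. *On Measures of Information and Their Characterizations*. Academic Press, 1975.

[2] D. Bennequin and J. P. Vigneaux. A functional equation related to generalized entropies and the modular group. arXiv:1910.06927, 2019.

[3] Z. Daróczy. Generalized information functions. *Information and Control*, 16:36–51, 1970.

[4] G. T. Diderrich. The role of boundedness in characterizing Shannon entropy. *Information and Control*, 29:149–161, 1975.

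[5] G. T. Diderrich. Boundedness on a set of positive measure and the fundamental equation of information. *Publ. Math. Debrecen*, 33:1–7, 1986.

[6] E. Gselmann and Gy. Maksa. Some functional equations related to the characterizations of information measures and their stability. arXiv:1307.0816, 2013.

[7] B. Jessen, J. Karpf and A. Thorup. Some functional equations in groups and rings. *Math. Scand.*, 22:257–265, 1968.

[8] Pl. Kannappan. Note on generalized information function. *Tôhoku Math. J.*, 30:251–255, 1978.

[9] Pl. Kannappan and C. T. Ng. Measurable solutions of functional equations related to information theory. *Proc. Amer. Math. Soc.*, 38:303–310, 1973.

[10] P. M. Lee. On the axioms of information theory. *Ann. Math. Statist.*, 35:415–418, 1964.

[11] T. Leinster. A short characterization of relative entropy. arXiv:1712.04903, 2017.

[12] Gy. Maksa. Solution on the open triangle of the generalized fundamental equation of information with four unknown functions. *Utilitas Math.*, 21:267–282, 1982.

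[13] H. Tverberg. A new derivation of the information function. *Math. Scand.*, 6:297–298, 1958.
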